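# Deterministic and Probabilistic Bounds on the Number of Completions of a Low Tensor-Train Rank Tensor

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling pattern is finitely completable if a generic tensor of the given tensor-train (TT) rank has finitely many completions. In this paper, we ask how large this finite number is. We consider tensors of growing order $d$, with fixed mode size $n\ge2$ and TT rank capped at a fixed $r$. Let $D$ be the dimension of the TT manifold and let $\gamma=(n-1)(r^2-\frac12)$. We show that the largest possible number of complex completions is $d^{\gamma d}e^{O(d)}$. This worst case is also typical: with high probability, exactly $D$ random entries are finitely completable and have $d^{(\gamma+o(1))d}$ completions. For binary tensors of rank one, these statements reduce to the order of Hadamard's determinant bound, Komlós's nonsingularity theorem, and the order of a random $0/1$ determinant. For $r\ge2$, we also construct patterns with at least $d^{((n-1)(r^2-1)-o(1))d}$ real completions.

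## I. Introduction

The algebraic approach to low-rank completion asks what the locations of the samples imply about the set of completions, regardless of the algorithm. It was developed for matrices in [1], [2]. Ashraphijuo and Wang [3] brought it to the TT format [4], [5]. They attach a polynomial to each sample and study when the resulting system has finitely many solutions, or only one. They do not estimate the number of solutions in the first case, and their probabilistic results require the mode size to grow with the order. Later work includes local recovery guarantees for TT completion [6] and nearly sharp sample bounds for generic tensors of fixed order and CP rank [7].

The number of completions measures the ambiguity left by finite completability, and the size of the output of any method that lists all solutions. Three cases are understood.

- Cross-interpolation patterns [8] have one completion.
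- If entries are replaced by generic linear measurements, the number of solutions is the degree of the TT variety. Rosana and Schmidt [9] recently gave a combinatorial expression for it. Identifiability from measurements that are generic in an irreducible family is treated in [10], where it is noted that entries do not form such a family.
- In rank one, completion is governed by an integer lattice, as shown by Kahle, Kubjas, Kummer and Rosen [11]. The number of completions is then a determinant. For binary modes, the theorems of Komlós [12] and of Tao and Vu [13] apply.

We are not aware of an asymptotic count for entrywise sampling in any TT rank above one. We give such a count for fixed mode size and rank and growing order, the regime for which the TT format was designed. Write $D$ for the dimension of the TT manifold and put
$$\gamma=(n-1)\left(r^2-\tfrac12\right).$$
We study three problems.

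**Problem (i):** How many complex completions can a finitely completable pattern have?

The maximum is $d^{\gamma d}e^{O(d)}$, and so is the average over patterns of size $D$ (Theorems 1 and 2). This is smaller than the degree of the variety by a factor $d^{(n-1)d/2}e^{O(d)}$ (Corollary 1).

**Problem (ii):** How many completions does a typical pattern of size $D$ have?

No smaller pattern is finitely completable. We show that almost every pattern of size exactly $D$ is, and that it has $d^{(\gamma+o(1))d}$ completions (Theorem 3).

**Problem (iii):** Can superexponentially many completions be real?

They can for every $r\ge2$ (Theorem 4). Here our upper and lower exponents do not coincide.

The proofs rest on one observation. When all measurements but one are fixed, the number of solutions is a function-field *height* of the remaining measurement. This lets us exchange TT parameters for sampled entries one at a time. The required growth of random matrix products is in the spirit of Furstenberg [14]. For Problem (ii) we adapt Odlyzko's subspace bound [15], and the final stage follows the use of disjoint large minors in Tao and Vu's work on permanents [16]. We do not use the completability criteria of [3].

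Section II fixes the notation. Sections III, IV and V treat the three problems in order. Section VI compares the bounds, and Section VII concludes.

## II. Background

### A. Preliminaries and Notations

Fix $n\ge2$ and $r\ge1$, and let $d$ be large. Positive constants $c,C$ and implied constants depend only on $n$ and $r$, unless a subscript says otherwise. Let $[n]=\{0,\dots,n-1\}$. We view an index $x\in[n]^d$ as a word with one letter in each mode. The $i$-th unfolding of a tensor has rows indexed by prefixes of length $i$ and columns indexed by the complementary suffixes.

Let $\mathcal V$ be the set of complex tensors whose unfoldings all have rank at most $r$. It is the image of the TT parametrization [4], and hence an irreducible variety. Its generic TT rank is given by $r_i=\min\{r,n^i,n^{d-i}\}$, and its dimension is [5]
$$D=\sum_{i=1}^d nr_{i-1}r_i-\sum_{i=1}^{d-1}r_i^2 .$$
Let $K$ be its field of rational functions. We regard each entry $\mathcal U(x)$ as an element of $K$. For sets $I,J$ of prefixes and suffixes, $\mathcal U(I,w,J)$ is the matrix of entries with middle word $w$, which may be empty.

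A pattern $\Omega\subseteq[n]^d$ is *finitely completable* if $K$ is algebraic over the field generated by the entries in $\Omega$. In that case $N(\Omega)$ denotes the degree of this extension. Otherwise we put $N(\Omega)=0$. Similarly, for $f_1,\dots,f_D\in K$, let
$$N(f_1,\dots,f_D)=[K:\mathbb C(f_1,\dots,f_D)]$$
if the $f_j$ are algebraically independent, and let it be $0$ otherwise. A set written as an argument of $N$ stands for the list of its elements.

- **Fact 1:** If $\Omega$ is finitely completable, almost every $\mathcal U$ has exactly $N(\Omega)$ completions in $\mathcal V$, all of TT rank $(r_1,\dots,r_{d-1})$. This is the usual description of the general fiber of a generically finite map.
- **Fact 2:** Every square submatrix of size at most $r$ of an unfolding is invertible over $K$. Indeed, the tensor with ones on the diagonal of this submatrix and zeros elsewhere lies in $\mathcal V$.

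We also use three published results.

- **Fact 3** (Kleitman [17]; see [18, §4]): Let $y_1,\dots,y_m$ have norm at least $\Lambda$ in a real normed space. A family of subsets of $\{1,\dots,m\}$ whose subset sums are pairwise at distance less than $\Lambda$ has at most $\binom m{\lfloor m/2\rfloor}\le 2^m/\sqrt{m+1}$ members.
- **Fact 4** (Talagrand [19]): Let $F$ be a convex $1$-Lipschitz function of independent Euclidean random vectors, each supported in a set of diameter at most $\sqrt2$. Then $F$ differs from its median by at least $t$ with probability at most $4e^{-t^2/8}$.
- **Fact 5** (local lemma [20]): Consider finitely many events determined by independent variables. If each has probability at most $1/9$ and shares variables with at most two others, then with positive probability none occurs.

### B. Problem Statement and A Motivating Example

We want to estimate the maximum and the typical value of $N(\Omega)$.

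Take $n=2$ and $r=1$. Then $\mathcal U(x)=s_0s_1^{x_1}\cdots s_d^{x_d}$ and $D=d+1$. For $|\Omega|=D$, the number $N(\Omega)$ is the absolute determinant of the matrix with rows $(1,x)$, $x\in\Omega$. The pattern $\{000,100,010,001\}$ considered in [3] has one completion, while $\{000,110,101,011\}$ has two. Maximizing $N(\Omega)$ is Hadamard's determinant problem, whose answer is $d^{d/2}e^{O(d)}$. The variety has degree $d!$.

For higher rank, this example suggests the answer $d^{D/2}$, whereas a Bézout-type count suggests $d^D$. The truth lies strictly between them. Each $r\times r$ slice of a TT core has one scale parameter and $r^2-1$ other parameters. We will see that the scale contributes a factor $\sqrt d$, and each other parameter contributes a factor $d$.

## III. Deterministic Bounds on the Number of Completions

We first choose coordinates on $\mathcal V$. We then interpret $N$ as a height, which gives the upper bound. Finally we show that this bound is attained on average.

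### A. Geometry of the TT Variety

Let $b$ be the least positive integer with $n^b\ge r$, and fix a set $I_*\subseteq[n]^b$ of $r$ words. Call the modes $b+1,\dots,d-b$ *inner*, and put $g=(n-1)(d-2b)$. For a word $w$ on the inner modes, let $\mathbf M(w)=\mathcal U(I_*,w,I_*)$. The word $ae_i$ has letter $a$ in mode $i$ and zeros elsewhere.

**Lemma 1.** *A generic tensor in $\mathcal V$ has a unique representation*
$$\mathcal U(x',w,x'')=\lambda(x')\,\Phi(w)\,\rho(x''),\qquad \Phi(w)=\prod_{i=b+1}^{d-b}\mathbf A_i(w_i),\tag{1}$$
*with row vectors $\lambda(x')$, column vectors $\rho(x'')$ and $r\times r$ matrices $\mathbf A_i(a)$, such that $\lambda(I_*)=\mathbf A_i(0)=\mathbf I$. The unrestricted entries of these factors are algebraically independent and generate $K$.*

*Proof.* Start with any TT decomposition. Its inner slices and its left factor on $I_*$ are invertible by Fact 2. A change of basis at cut $b$ gives $\lambda(I_*)=\mathbf I$. Successive changes at the following cuts give $\mathbf A_i(0)=\mathbf I$. Then
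$$\rho(x'')=\mathcal U(I_*,0,x''),\quad \lambda(x')=\mathcal U(x',0,I_*)\mathbf M(0)^{-1},\quad \mathbf A_i(a)=\mathbf M(ae_i)\mathbf M(0)^{-1}.\tag{2}$$
Conversely, any choice of the unrestricted entries defines a tensor in $\mathcal V$. Formula (2) recovers that choice whenever $\rho(I_*)$ is invertible. ∎

For $a\ne0$, write $\mathbf A_i(a)=s_{i,a}\widehat{\mathbf A}_i(a)$, where $\widehat{\mathbf A}_i(a)_{11}=1$. Put $\widehat{\mathbf A}_i(0)=\mathbf I$.

**Definition 1.** The *coordinates* consist of:

- the set $\mathcal E$ of the $O(1)$ unrestricted entries of $\lambda$ and $\rho$;
- the set $\mathcal S$ of the $g$ *scale coordinates* $s_{i,a}$;
- the set $\mathcal Z$ of the $(r^2-1)g$ *shape coordinates*, which are the entries of the $\widehat{\mathbf A}_i(a)$, $a\neq0$, outside position $(1,1)$.

Thus $N(\mathcal E,\mathcal S,\mathcal Z)=1$. Let $\chi(x)\in\{0,1\}^{\mathcal S}$ indicate the pairs $(i,a)$ with $x_i=a$. By (1),
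$$\mathcal U(x)=s^{\chi(x)}p_x,\tag{3}$$
where $p_x$ is a nonzero polynomial in $\mathcal E\cup\mathcal Z$ of degree at most one in each variable. For an interval $G$ of inner modes, $\Phi_G$ denotes the part of the product $\Phi$ over $G$.

### B. Heights

**Definition 2.** Consider a family of nonarchimedean absolute values $|\cdot|_v$ on $K$ that are trivial on $\mathbb C$. Suppose that for each $f\ne0$, only finitely many $|f|_v$ differ from $1$, and $\sum_v\log|f|_v=0$. The associated *height* is
$$h(f)=\sum_v\log^+|f|_v,\qquad \log^+y=\max\{0,\log y\}.$$

The zero function is a height, and a finite sum of heights is a height.

**Lemma 2.** *For any $f_1,\dots,f_{D-1}\in K$, the function $f\mapsto N(f_1,\dots,f_{D-1},f)$ is a height that vanishes on $f_1,\dots,f_{D-1}$.*

*Proof.* If the $f_j$ are dependent, the function is zero. Otherwise $K$ is a function field in one variable over $F=\mathbb C(f_1,\dots,f_{D-1})$. For each place $v$ put $\log|f|_v=-\deg_F(v)\operatorname{ord}_v(f)$. If $f$ is transcendental over $F$, its zero and pole divisors both have degree $[K:F(f)]$. This is [21, Theorem 1.4.11], with both sides multiplied by the degree of the constant field over $F$. A nonzero algebraic $f$ has no zeros or poles. ∎

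For a nonzero matrix $\mathbf X$, let $\|\mathbf X\|_v=\max_{j,k}|\mathbf X_{jk}|_v$, and define
$$h(\mathbf X)=\sum_v\log^+\|\mathbf X\|_v,\qquad \hat h(\mathbf X)=\sum_v\log\|\mathbf X\|_v .$$
The following properties follow from Definition 2, the ultrametric inequality and the adjugate formula. We use them without further comment.

- For $f\ne0$, $h(f)=h(1/f)=\frac12\sum_v\big|\log|f|_v\big|$.
- The function $\hat h$ is invariant under nonzero scalars, and $h(\mathbf X_{jk}/\mathbf X_{j'k'})\le\hat h(\mathbf X)\le h(\mathbf X)\le\sum_{j,k}h(\mathbf X_{jk})$.
- Both $h$ and $\hat h$ are subadditive under products.
- For $\mathbf X\in GL_r(K)$, we have $h(\det\mathbf X)\le rh(\mathbf X)$, $h(\mathbf X^{-1})\le2rh(\mathbf X)$ and $\hat h(\mathbf X^{-1})\le(r-1)\hat h(\mathbf X)$.
- The elements of height zero form a field $F_h$ on which every $|\cdot|_v$ is trivial. Multiplication by a matrix in $GL_r(F_h)$ preserves every $\|\cdot\|_v$.

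In particular, (2) gives
$$h(u)\le C\max_x h(\mathcal U(x))\quad\text{for every coordinate }u.\tag{4}$$

**Theorem 1.** *Every sampling pattern satisfies*
$$N(\Omega)\le\frac{D!}{g!}\,d^{g/2}=d^{\gamma d}e^{O(d)}.$$

*Proof.* Assume that $\Omega$ is finitely completable. Passing to a transcendence basis among its entries cannot decrease $N$, so let $|\Omega|=D$. By (3), every height satisfies
$$h(\mathcal U(x))\le h(s^{\chi(x)})+\sum_{u\in\mathcal E\cup\mathcal Z}h(u).$$
By Lemma 2 we may apply this to each argument of $N$ in turn. A resulting term vanishes unless it contains exactly $g$ monomials in $\mathcal S$ and each of the other $D-g$ coordinates once. The degree of a monomial map is the absolute determinant of its exponent matrix. Hence
$$N(\Omega)\le(D-g)!\sum_{B\subseteq\Omega,\ |B|=g}\big|\det(\chi(x))_{x\in B}\big|.$$
Each row has Euclidean norm at most $\sqrt d$, so Hadamard's inequality gives the bound. The asymptotic form follows from $D=r^2g+O(1)$. ∎

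### C. Exchanging Coordinates for Entries

The next lemma runs the preceding expansion in the opposite direction.

**Lemma 3.** *Let $\mathcal J,\mathcal W$ be disjoint sets of coordinates, with $|\mathcal W|=p$. Let $f_1,\dots,f_p$ be independent copies of a random element $f\in K$. Suppose that*
$$\mathbb E\,h(f)\ge\kappa\sum_{u\in\mathcal W}h(u)$$
*for every height vanishing on $\mathcal J$. Then, for every fixed list $\mathcal F$ of $D-p-|\mathcal J|$ elements of $K$,*
$$\mathbb E\,N(\mathcal F,\mathcal J,f_1,\dots,f_p)\ge\kappa^p\,p!\,N(\mathcal F,\mathcal J,\mathcal W).$$

*Proof.* Apply the hypothesis and Lemma 2 to each $f_j$ in turn, conditioning on the others. This gives $\kappa^p$ times a sum over $\mathcal W^p$. Terms with a repeated coordinate vanish, and the other $p!$ terms are equal. ∎

To obtain a good value of $\kappa$, we show that heights nearly add along a random matrix product.

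**Lemma 4.** *Let $H$ be an interval of inner modes and let $1\le j\le r^2$. Any set of at least $n^{j-1}$ words on $H$ contains $j$ words whose matrices $\Phi_H(w)$ are linearly independent over $K$.*

*Proof.* We first find $j$ words, and invertible complex matrices $\mathbf B_i(a)$ for all $a\in[n]$, for which the products $\prod_i\mathbf B_i(w_i)$ are independent. The case $j=1$ is clear.

For $j\ge2$, choose a mode $i$ in which the words do not all agree. At least $n^{j-2}$ of them share the most frequent letter there. Induction gives $j-1$ of these words and suitable matrices. Take a word $w$ with a different letter in mode $i$. Varying $\mathbf B_i(w_i)$ leaves the first $j-1$ products unchanged and moves the product for $w$ through all of $GL_r(\mathbb C)$. It can therefore be placed outside their span.

Let $\mathbf P_i$ be the product of the $\mathbf B_l(0)$ over $l\in H$, $l\le i$. The specialization $\mathbf A_i(a)=\mathbf P_{i-1}\mathbf B_i(a)\mathbf P_i^{-1}$ has $\mathbf A_i(0)=\mathbf I$ and multiplies all products by the same invertible matrix. Independence at this specialization implies independence over $K$. ∎

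An interval is *frozen* for $h$ if $h$ vanishes on all its shape coordinates.

**Lemma 5.** *Let $G$ be the union of consecutive intervals $G_1,H_1,G_2,\dots,H_{m-1},G_m$, where the gaps $G_j$ may be empty. Suppose each $H_j$ is frozen and has length at least $\ell$. Fix the letters in the gaps and choose the others uniformly. Put $T=\sum_j\hat h(\Phi_{G_j})$. Then $T-\hat h(\Phi_G)\ge0$ and*
$$\mathbb E\big[T-\hat h(\Phi_G)\big]\le rn^{r^2-\ell}\,T.$$

*Proof.* Condition on the product $\mathbf P$ up to the end of $G_j$. Let $\mathbf X=\Phi_{G_{j+1}}$, and let $\mathbf Y\in GL_r(F_h)$ be the random product of the matrices $\widehat{\mathbf A}_i(w_i)$ over $H_j$. Since $\|\mathbf P\|_v=\|\mathbf{PY}\|_v\le\|\mathbf{PYX}\|_v\|\mathbf X^{-1}\|_v$,
$$0\le\log\frac{\|\mathbf P\|_v\|\mathbf X\|_v}{\|\mathbf{PYX}\|_v}\le\log\big(\|\mathbf X\|_v\|\mathbf X^{-1}\|_v\big).\tag{5}$$

The matrices $\mathbf Y\in F_h^{r\times r}$ with $\|\mathbf{PYX}\|_v<\|\mathbf P\|_v\|\mathbf X\|_v$ form an $F_h$-linear subspace. It is proper, because the matrix unit that selects a largest column of $\mathbf P$ and a largest row of $\mathbf X$ is not in it. By Lemma 4, the middle term of (5) is therefore nonzero with probability at most $n^{r^2-\ell}$.

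Summing over $v$ shows that $\hat h(\mathbf P)+\hat h(\mathbf X)-\hat h(\mathbf{PYX})$ is nonnegative and has expectation at most
$$n^{r^2-\ell}\big(\hat h(\mathbf X)+\hat h(\mathbf X^{-1})\big)\le rn^{r^2-\ell}\hat h(\mathbf X).$$
The sum of these differences over $j$ telescopes to $T-\hat h(\Phi_G)$. ∎

Within a gap, a crude estimate is enough.

**Lemma 6.** *If $u$ is a shape coordinate of an interval $G$ and $y$ is a uniform word on $G$, then $h(u)\le(n+r)|G|\,\mathbb E\,\hat h(\Phi_G(y))$.*

*Proof.* Let $u$ belong to $\widehat{\mathbf A}_i(a)$ and put $w=ae_i$, so that $h(u)\le\hat h(\Phi_G(w))$. Let $y^j$ be $y$ with its letter in mode $j$ replaced by $w_j$. If $\mathbf P_j$ are the partial products for $y$, then $\Phi_G(y^j)\Phi_G(y)^{-1}=\mathbf P_{j-1}\mathbf A_j(w_j)\mathbf P_j^{-1}$. Thus
$$\Phi_G(w)=\Big(\prod_{j\in G}\Phi_G(y^j)\Phi_G(y)^{-1}\Big)\Phi_G(y).$$
The law of $y^j$ is at most $n$ times the uniform law. Apply $\hat h$ and take expectations. ∎

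**Theorem 2.** *The maximum of $N(\Omega)$ over all patterns, and its average over patterns of size $D$, are both $d^{\gamma d}e^{O(d)}$.*

*Proof.* By Theorem 1 it suffices to bound the average from below. We may use $D$ independent uniform entries, since a list with a repetition contributes zero. Start from $N(\mathcal E,\mathcal S,\mathcal Z)=1$ and apply Lemma 3 repeatedly. Each time, $\mathcal J$ consists of the coordinates to be exchanged later.

*Scale coordinates.* Let $h$ vanish on $\mathcal E\cup\mathcal Z$. For every $y\in\mathbb R^{\mathcal S}$,
$$\mathbb E|\langle y,\chi(x)\rangle|\ge c\|y\|_2\ge c\,g^{-1/2}\|y\|_1.$$
To see the first inequality, take the difference of two independent copies of $\langle y,\chi(x)\rangle$. It is a sum of independent symmetric variables, with second moment at least $c\|y\|_2^2$ and fourth moment at most $C\|y\|_2^4$. Hölder's inequality then bounds its first absolute moment from below.

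Apply this with $y=(\log|s|_v)_{s\in\mathcal S}$ and sum over $v$. By (3), Lemma 3 holds for $\mathcal W=\mathcal S$ with $\kappa=cd^{-1/2}$. The exchange gains a factor at least $(cd)^{g/2}$.

*Shape coordinates.* There are none if $r=1$, so let $r\ge2$. Fix $\ell$ with $rn^{r^2-\ell}\le\frac12$. Split the inner modes into consecutive blocks, numbered from $1$, with lengths in $[\ell,2\ell)$. Let $\mathcal Z_k$ be the set of shape coordinates in blocks whose number is an odd multiple of $2^k$. We exchange $\mathcal Z_0,\mathcal Z_1,\dots$ in this order. If $\mathcal Z_k$ is nonempty, its size $p_k$ lies between $cd2^{-k}$ and $Cd2^{-k}$.

At stage $k$, the height vanishes on $\mathcal E$, and the blocks numbered by multiples of $2^{k+1}$ are frozen. Each gap $G$ left by these blocks has length $O(2^k)$ and contains $O(1)$ elements of $\mathcal Z_k$. Also $\mathbf M(w)=\Phi(w)\rho(I_*)$ with $\rho(I_*)\in GL_r(F_h)$. Lemmas 5 and 6 give
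$$n^{2b}\,\mathbb E\,h(\mathcal U(x))\ \ge\ \mathbb E\,\hat h(\Phi)\ \ge\ \frac12\sum_G\mathbb E\,\hat h(\Phi_G)\ \ge\ c2^{-k}\sum_{u\in\mathcal Z_k}h(u).$$
The logarithm of the total gain is therefore at least
$$\sum_k\log\big((c2^{-k})^{p_k}p_k!\big)\ge\sum_kp_k\big(\log d-C(k+1)\big)=(r^2-1)g\log d-O(d).$$

*The coordinates in $\mathcal E$.* By (4), Lemma 3 applies with $\kappa=cn^{-d}$. Since $|\mathcal E|=O(1)$, this loses at most a factor $e^{O(d)}$.

The product of the three factors is at least $d^{(r^2-1/2)g}e^{-O(d)}$. ∎

The same argument gives the growth of the degree computed in [9].

**Corollary 1.** $\deg\mathcal V=d^{(n-1)r^2d}e^{O(d)}$.

*Proof.* Let $f$ be a linear combination of all entries with independent Gaussian coefficients. For $D$ independent copies of $f$, the value of $N$ is almost surely $\deg\mathcal V$. Since $f$ has degree at most one in each coordinate, the expansion in Theorem 1 gives $\deg\mathcal V\le D!$.

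For a fixed height, almost surely $h(f)=\sum_v\log^+\max_x|\mathcal U(x)|_v$. Indeed, only finitely many $v$ matter, and at each of them cancellation confines the coefficients to a proper subspace. Hence the exchanges of $\mathcal Z$ and $\mathcal E$ in Theorem 2 remain valid for $f$. In the exchange of $\mathcal S$ we now have
$$h(f)=\sum_v\sum_i\max_{a\neq0}\log^+|s_{i,a}|_v\ge\frac1n\sum_{s\in\mathcal S}h(s),$$
so that exchange gains $(cd)^g$. ∎

## IV. Probabilistic Bounds on the Number of Completions

Theorem 2 does not exclude that most patterns of size $D$ have $N(\Omega)=0$. To treat a typical pattern, every one of its $D$ entries must be used successfully. We first give three estimates for a single uniform word $x$, and then combine them.

### A. One Random Entry

**Lemma 7.** *Let $\mathcal A\subseteq X\times W\times Y$ have density $\delta$, where $|X|,|Y|\ge M\ge r$. There are $r$-element sets $I\subseteq X$ and $J\subseteq Y$ such that $\{w:I\times\{w\}\times J\subseteq\mathcal A\}$ has density at least $\delta^{r^2}-r^2/M$ in $W$.*

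*Proof.* Choose $w$, $r$ elements of $X$ and $r$ elements of $Y$, all independently and uniformly. By three applications of Jensen's inequality, all $r^2$ resulting triples lie in $\mathcal A$ with probability at least $\delta^{r^2}$. A repetition occurs with probability at most $r^2/M$. ∎

The first estimate gains a factor of order $d$. Given $\epsilon\in(0,1)$, choose $\ell$ so that
$$2rn^{r^2-\ell}+(r^2n^{-\ell})^{1/r^2}\le\epsilon,\tag{6}$$
and put $L=\lceil\ell/\epsilon\rceil$. Split the inner modes into consecutive intervals
$$H_0,G_1,H_1,\dots,G_m,H_m,\qquad |H_j|=\ell,\quad L\le|G_j|\le3L.\tag{7}$$
Let $\mathcal W$ be the set of shape coordinates in the gaps $G_j$. Then $|\mathcal Z\setminus\mathcal W|\le C\epsilon d$ for large $d$.

**Lemma 8.** *Let $h$ vanish on $\mathcal E$, on $\mathcal Z\setminus\mathcal W$, and on the scale coordinates of $H_0$ and $H_m$. Suppose that, for some $\Lambda>0$,*
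$$\max_{u\in\mathcal W}h(u)\le\Lambda,\qquad\sum_{u\in\mathcal W}h(u)\ge\epsilon d\Lambda.$$
*Then $\mathbb P\big(h(\mathcal U(x))\ge c_\epsilon d\Lambda\big)\ge1-2\epsilon$ once $d$ is large in terms of $\epsilon$.*

*Proof.* Let $a_j$ be the largest height of a shape coordinate in $G_j$. With probability at least $n^{-3L}$, the product $\Phi_{G_j}$ is the single matrix $\mathbf A_i(a)$ to which that coordinate belongs. In that event $\hat h(\Phi_{G_j})\ge a_j$. Thus $T=\sum_j\hat h(\Phi_{G_j})$ dominates a sum of independent variables in $[0,\Lambda]$ with mean $\mu\ge c_\epsilon d\Lambda$. By Chebyshev's inequality, $T\ge\mu/2$ except with probability $4\Lambda/\mu\le\epsilon$.

Let $G$ be the interval between $H_0$ and $H_m$. By Lemma 5 and Markov's inequality, $\hat h(\Phi_G)\ge T/2$ except with probability $2rn^{r^2-\ell}$.

Now fix a word $w$ on $G$ with $\hat h(\Phi_G(w))\ge\mu/4$. For any $r$-element sets $I,J$ of prefixes and suffixes, $\mathcal U(I,w,J)=\mathbf L\Phi_G(w)\mathbf R$. The matrices $\mathbf L,\mathbf R$ have entries in $F_h$ and are invertible by Fact 2. So some entry of $\mathcal U(I,w,J)$ has height at least $\mu/(4r^2)$. By Lemma 7 with $|W|=1$, the prefix-suffix pairs giving a smaller height have density at most $(r^2n^{-\ell})^{1/r^2}$. The result follows from (6). ∎

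The second estimate loses a factor of order $d$, but it applies to every height.

**Lemma 9.** *For every height $h$ and every coordinate $u$,*
$$\mathbb P\big(h(\mathcal U(x))\ge c\,h(u)/d\big)\ge\frac1{9nr^2}.$$

*Proof.* Suppose that the complement of $\mathcal A=\{x:h(\mathcal U(x))<\eta\}$ has density less than $1/(9nr^2)$. It suffices to deduce that $h(u)\le Cd\eta$.

At each cut $1\le i<d$, choose a uniform set $I_i$ of $r_i$ prefixes and a uniform set $J_i$ of $r_i$ suffixes, all independently. Let $I_0$ and $J_d$ consist of the empty word. Each of the events
$$I_{i-1}\times[n]\times J_i\not\subseteq\mathcal A,\qquad I_i\times J_i\not\subseteq\mathcal A$$
has probability at most $1/9$ and shares variables with at most two others. By Fact 5, some choice avoids them all.

For every word $y$ we have the cross-interpolation identity (cf. [8])
$$\mathcal U(y)=\mathcal U(I_0,y_1,J_1)\prod_{i=1}^{d-1}\Big(\mathcal U(I_i,J_i)^{-1}\,\mathcal U(I_i,y_{i+1},J_{i+1})\Big).$$
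The inverses exist by Fact 2, and the identity follows by inserting a TT decomposition and cancelling. Every factor has height at most $C\eta$. Hence $h(\mathcal U(y))\le Cd\eta$ for all $y$, and (4) finishes the proof. ∎

The third estimate loses only a constant factor and rarely fails. Let $\mathcal M$ be the set of modes in $(d/3,2d/3]$, and put $t_i=\det\mathbf A_i(1)$ for $i\in\mathcal M$.

**Lemma 10.** *Let $\emptyset\ne R\subseteq\mathcal M$. For $i\in R$, let $h_i$ be a height with $h_i(t_i)\ge\Lambda>0$. Put*
$$\delta=\mathbb P\Big(h_i(\mathcal U(x))<\frac{\Lambda}{2r^3}\ \text{ for all }i\in R\Big).$$

*(i) We have $\delta\le C|R|^{-c}$.*

*(ii) If also $h_i(t_j)=0$ for all distinct $i,j\in R$, then $\delta\le Ce^{-c|R|}$.*

*Proof.* Apply Lemma 7 to this event, with middle words on $\mathcal M$. We obtain sets $I,J$ and a set $W_0$ of middle words with density at least $\delta^{r^2}-Cn^{-d/3}$. For $w\in W_0$, the minor $\det\mathcal U(I,w,J)$ has $h_i$-height less than $\Lambda/2$ for all $i\in R$. This minor is a fixed nonzero multiple of $\Delta(w)=\prod_{j\in\mathcal M}\det\mathbf A_j(w_j)$. Therefore
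$$h_i\big(\Delta(w)/\Delta(w')\big)<\Lambda\qquad(w,w'\in W_0,\ i\in R).\tag{8}$$

For a uniform middle word, condition on the set $R'=\{i\in R:w_i\in\{0,1\}\}$ and on all letters outside $R'$. The remaining letters are independent uniform bits, and $\Delta(w)$ is a fixed multiple of $\prod_{j\in R'}t_j^{w_j}$.

For (i), map each $f\neq0$ to the vector of all $\log|f|_v$, over the absolute values of all the $h_i$. This turns products into sums. Moreover, $\max_ih_i(f)$ is a norm of that vector, namely a maximum of halved $\ell^1$ norms. Each $t_j$ with $j\in R$ has norm at least $\Lambda$. By (8) and Fact 3, $W_0$ has conditional probability at most $(1+|R'|)^{-1/2}$. Since $|R'|$ is binomial with parameters $|R|$ and $2/n$, the density of $W_0$ is at most $C|R|^{-1/2}$.

For (ii), suppose two conditioned words differ at $i\in R'$. Their ratio in (8) then has $h_i$-height exactly $h_i(t_i)\ge\Lambda$. So at most one conditioned word lies in $W_0$, and the density of $W_0$ is at most $\mathbb E\,2^{-|R'|}=(1-1/n)^{|R|}$.

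In both cases, the term $Cn^{-d/3}$ can be absorbed because $|R|\le d$. ∎

### B. Exactly $D$ Random Entries

Let $x^1,\dots,x^D$ be independent uniform words, and write $t_R=\{t_i:i\in R\}$. We hold some of the determinants $t_i$ in reserve. When a sample fails to replace the intended coordinate, it replaces a determinant instead.

**Lemma 11.** *Fix $\theta\in(0,\frac14)$ and an integer $k\ge1$. Let $R_0\subseteq\mathcal M$ have $\lceil\theta d\rceil$ elements. With probability at least $1-Ce^{-ck}-o(1)$, some $k$-element set $R\subseteq R_0$ satisfies*
$$N\big(\mathcal U(x^1),\dots,\mathcal U(x^{D-k}),t_R\big)\ge d^{(\gamma-C\theta)d}.$$
*The constants $c,C$ do not depend on $\theta$ or $k$.*

*Proof.* Put $\epsilon=c_1\theta$, where $c_1<1$ is a small constant chosen below. Use the partition (7) and its set $\mathcal W$.

*Step 1: most scale coordinates.* Let $\mathcal S_0$ be $\mathcal S$ with the scale coordinates of $H_0,H_m$ and the $s_{i,1}$, $i\in R_0$, removed. Put $q=|\mathcal S_0|-\lceil\epsilon d\rceil$. Consider the rows $\chi(x^1),\dots,\chi(x^q)$ restricted to $\mathcal S_0$.

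Each row consists of independent blocks, one per mode, and has covariance at least $n^{-2}\mathbf I$. The span of the preceding rows has codimension at least $\epsilon d$. So the squared distance of the row from that span has conditional mean at least $\epsilon d/n^2$. By Fact 4 and a union bound, all these distances are at least $\sqrt{\epsilon d}/(2n)$ with probability $1-o(1)$. This is the distance argument of [13].

The Gram determinant is the product of the squared distances. By the Cauchy–Binet formula, some set $\mathcal S_1\subseteq\mathcal S_0$ of $q$ columns has a minor of absolute value at least
$$2^{-g}\big(\epsilon d/(4n^2)\big)^{q/2}.\tag{9}$$
By (3), this absolute value is the value of $N$ on the first $q$ entries together with all coordinates outside $\mathcal S_1$.

For $i\in R_0$, replace $s_{i,1}$ in this list by $t_i=s_{i,1}^r\det\widehat{\mathbf A}_i(1)$. This passes to a subfield of finite index, so it cannot decrease $N$.

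*The state.* From now on we maintain a list $\mathcal F$ of the entries used, a reserve $R$, a set $\mathcal J$ of waiting coordinates, and an integer $p$. They satisfy $|\mathcal F|+|R|+|\mathcal J|+p=D$. We follow the quantity
$$\Psi=\sum_{\mathcal W'\subseteq\mathcal W,\ |\mathcal W'|=p}N(\mathcal F,t_R,\mathcal J,\mathcal W').\tag{10}$$
Initially $R=R_0$ and $p=|\mathcal W|$. The set $\mathcal J$ consists of the coordinates outside $\mathcal S_1\cup\mathcal W\cup\{s_{i,1}:i\in R_0\}$. Thus $|\mathcal J|\le C\epsilon d$, and $\Psi$ is at least (9).

For $i\in R$, let $h_i(f)$ be the sum (10) with $t_i$ replaced by $f$. This is a height with $h_i(t_i)=\Psi$ and $h_i(t_j)=0$ for $j\in R\setminus\{i\}$. By Lemma 10(ii), the next sample satisfies $h_i(\mathcal U(x))\ge\Psi/(2r^3)$ for some $i$, except with probability $Ce^{-c|R|}$ given the past. A *reserve move* appends the sample to $\mathcal F$ and deletes such an $i$ from $R$. It divides $\Psi$ by at most $2r^3$.

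*Step 2: most shape coordinates.* While $p\ge\epsilon d$, consider the height
$$h(f)=\sum_{\mathcal W'\subseteq\mathcal W,\ |\mathcal W'|=p-1}N(\mathcal F,f,t_R,\mathcal J,\mathcal W').$$
It vanishes on $\mathcal J$. For $u\in\mathcal W$, the value $h(u)$ is the sum of the terms of (10) that contain $u$. Hence $h(u)\le\Psi$ and $\sum_{u\in\mathcal W}h(u)=p\Psi$.

By Lemma 8, the next sample has $h(\mathcal U(x))\ge c_\epsilon d\Psi$ with conditional probability at least $1-2\epsilon$. In that case, append it to $\mathcal F$ and decrease $p$ by one. The new value of $\Psi$ is $h(\mathcal U(x))$. Otherwise make a reserve move.

*Step 3: the remaining coordinates.* Keep only the largest term of (10), which loses a factor at most $2^D$. Move its set $\mathcal W'$ into $\mathcal J$ and set $p=0$. We still have $|\mathcal J|\le C\epsilon d$.

While $\mathcal J$ is nonempty, choose $u\in\mathcal J$ and let $h(f)=N(\mathcal F,f,t_R,\mathcal J\setminus\{u\})$. By Lemma 9, with conditional probability at least $1/(9nr^2)$, the next sample can replace $u$ while multiplying $\Psi$ by at least $c/d$. Make this replacement when possible, and make a reserve move otherwise.

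We check that the reserve suffices. Stop the process if a required reserve move is unavailable or if $|R|$ falls below $\theta d/2$. By comparison with binomial variables, with probability $1-o(1)$ there are at most $3\epsilon D$ reserve moves in Step 2 and at most $C\epsilon d$ samples in Step 3. Choose $c_1$ so that their sum is less than $\theta d/2$. While $|R|\ge\theta d/2$, the probability that any sample admits no reserve move is at most $DCe^{-c\theta d/2}=o(1)$. So Steps 2 and 3 finish with probability $1-o(1)$.

*Step 4: the reserve.* Make reserve moves until $|R|=k$. This fails with probability at most $\sum_{j>k}Ce^{-cj}\le C'e^{-ck}$.

It remains to add the contributions to $\log\Psi$. Step 1 gives at least $\frac12(g-C\theta d)\log d-O_\theta(d)$. Step 2 gives at least $((r^2-1)g-C\theta d)\log d-O_\theta(d)$. Step 3 and all reserve moves lose at most $C\theta d\log d+O(d)$. For large $d$, the total is at least $(\gamma-C\theta)d\log d$, after increasing $C$. ∎

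**Theorem 3.** *Fix $n\ge2$, $r\ge1$ and $\eta>0$. Let $\Omega$ be a uniformly random pattern with exactly $D$ entries. With probability tending to $1$ as $d\to\infty$, the pattern $\Omega$ is finitely completable and*
$$d^{(\gamma-\eta)d}\le N(\Omega)\le d^{\gamma d}e^{Cd}.$$

*Proof.* The upper bound is Theorem 1. We may use independent samples, since a repetition has probability at most $D^2n^{-d}$.

Fix positive integers $k$ and $\nu$. Then choose $\theta$ so small that $2(2\nu)^k\theta<\frac14$, and that $C\theta\le\eta/2$ in Lemma 11. Choose $2(2\nu)^k$ disjoint sets $R_0\subseteq\mathcal M$ of size $\lceil\theta d\rceil$. Apply Lemma 11 to each of them, with the same samples. By Markov's inequality, at least half of the applications succeed, except with probability $2Ce^{-ck}+o(1)$.

We then have the following property for $j=k$ and $\Lambda_k=d^{(\gamma-\eta/2)d}$.

> $(P_j)$ There are $(2\nu)^j$ disjoint $j$-element sets $R\subseteq\mathcal M$ with $N(\mathcal U(x^1),\dots,\mathcal U(x^{D-j}),t_R)\ge\Lambda_j$.

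Suppose $(P_j)$ holds with $j\ge1$, and condition on the samples used so far. In each set $R$, choose a mode $i$ and define
$$h_i(f)=N\big(\mathcal U(x^1),\dots,\mathcal U(x^{D-j}),f,t_{R\setminus\{i\}}\big).$$
Then $h_i(t_i)\ge\Lambda_j$, and the chosen modes are distinct.

Divide the sets into $2(2\nu)^{j-1}$ groups of size $\nu$, and put $\Lambda_{j-1}=\Lambda_j/(2r^3)$. By Lemma 10(i), a given group contains a set with $h_i(\mathcal U(x^{D-j+1}))\ge\Lambda_{j-1}$, except with probability $C\nu^{-c}$. By Markov's inequality, at least half of the groups do so, except with probability $2C\nu^{-c}$. The corresponding sets $R\setminus\{i\}$ establish $(P_{j-1})$.

Finally, $(P_0)$ states that $N(\Omega)\ge(2r^3)^{-k}\Lambda_k$, which exceeds $d^{(\gamma-\eta)d}$ for large $d$. In particular $N(\Omega)>0$, so $\Omega$ is finitely completable. The total failure probability is at most
$$2Ce^{-ck}+2kC\nu^{-c}+o(1).$$
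Choosing first $k$ and then $\nu$ large makes its limit superior arbitrarily small. ∎

**Remark 1.** Fewer than $D$ entries cannot contain a transcendence basis of $K$. So if entries are revealed in random order, then with high probability finite completability first occurs exactly at the $D$-th entry.

## V. Real Completions

The preceding counts hold for almost every real tensor, but they include its complex completions. We now show that superexponential ambiguity also occurs among real tensors.

**Theorem 4.** *Let $r\ge2$ and $m\ge1$. Put*
$$Q=m(r^2-1),\qquad\tau=1+\lceil\log_2Q\rceil,\qquad L=\lfloor(d-2b)/m\rfloor-2\tau,$$
*and suppose that $L\ge1$. There is a finitely completable pattern of size $D$, and a nonempty open set of real tensors of TT rank $(r_1,\dots,r_{d-1})$, each having at least*
$$\left(\frac{Q!}{((r^2-1)!)^m}\right)^{(n-1)L}\tag{11}$$
*real completions of that rank. For $m=\lfloor d/\log^2d\rfloor$, this is at least $d^{(n-1)(r^2-1)d}e^{-O(d\log\log d)}$.*

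*Proof.* Begin with the $D$ entries that occur in (2). They are the $\mathcal U(x',0,x'')$ with $x'\in I_*$ or $x''\in I_*$, and the entries of all $\mathbf M(ae_i)$ with $a\ne0$. Prescribe real values for the first kind, with $\mathbf M(0)=\mathbf I$. This fixes $\mathcal E$ and gives $\mathbf M(w)=\Phi(w)$. Each sample of the second kind now prescribes one entry of one $\mathbf A_i(a)$.

Take $m$ disjoint intervals of inner modes. Each consists of $\tau$ auxiliary modes, then $L$ free modes, then $\tau$ auxiliary modes. Let $\mathbf T=\operatorname{diag}(1,2,\dots,2^{r-1})$, let $\mathbf e$ be the first standard basis vector, and let $\mathbf 1$ be the all-ones vector. On the left and right auxiliary modes, respectively, prescribe the matrices $\mathbf A_i(1)$ to be
$$\mathbf e\mathbf 1^\top,\ \mathbf T,\ \mathbf T^2,\ \mathbf T^4,\dots,\mathbf T^{2^{\tau-2}}\qquad\text{and}\qquad\mathbf T^r,\ \mathbf T^{2r},\dots,\mathbf T^{2^{\tau-2}r},\ \mathbf 1\mathbf e^\top .$$

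For $0\le j<Q$, consider the following word on one interval. It has letter $1$ in the two outer modes and the binary digits of $j$ in the other auxiliary modes on each side. It has a single nonzero letter among the free modes, selecting a matrix $\mathbf X$. Its product is
$$\mathbf e\mathbf 1^\top\mathbf T^j\mathbf X\mathbf T^{rj}\mathbf 1\mathbf e^\top=P_{\mathbf X}(2^j)\,\mathbf e\mathbf e^\top,\qquad P_{\mathbf X}(y)=\sum_{\alpha,\beta=1}^r\mathbf X_{\alpha\beta}\,y^{\alpha-1+r(\beta-1)}.$$
Here $P_{\mathbf X}$ is an arbitrary polynomial of degree at most $r^2-1$, with constant term $\mathbf X_{11}$.

Fix one of the $L$ free positions and one of the $n-1$ nonzero letters. This selects matrices $\mathbf X_1,\dots,\mathbf X_m$, one in each interval. Keep the samples giving their $(1,1)$ entries and prescribe the value $1$. Remove the $Q$ samples giving their other entries. For each $j$, let $w_j$ be the above word on every interval and zero elsewhere. Sample $\mathbf M(w_j)_{11}$ and prescribe the value $0$. The $Q$ new equations are
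$$\prod_{l=1}^mP_{\mathbf X_l}(2^j)=0,\qquad0\le j<Q.\tag{12}$$

Each ordered partition of $\{0,\dots,Q-1\}$ into sets $B_1,\dots,B_m$ of size $r^2-1$ gives the real solution
$$P_{\mathbf X_l}(y)=\prod_{j\in B_l}(1-2^{-j}y).$$
Exactly one factor vanishes in each equation of (12). Up to reordering and nonzero row factors, the Jacobian is block diagonal with Vandermonde blocks. It is therefore invertible.

Do this for all $(n-1)L$ choices of position and letter, and give arbitrary real values to the remaining samples. The systems (12) involve disjoint variables, so they have at least (11) real solutions in total. At each of these, the Jacobian of the full sampling map is invertible. Indeed, a vector in its kernel vanishes first on $\mathcal E$, then on all prescribed matrix entries, and then on the remaining ones.

By the inverse function theorem, the pattern is finitely completable and all nearby data have at least as many real solutions. These are distinct tensors by (2). Data arising from tensors of smaller TT rank lie in a proper algebraic subset. Removing that subset and taking the preimage gives the required open set.

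Finally, $Q!/((r^2-1)!)^m\ge(m/e)^Q$. For the stated choice of $m$ we have $mL=d-O(d/\log d)$, which gives the last assertion. ∎

## VI. Numerical Comparisons

The table lists, for binary modes, the coefficient of $d\log d$ in the logarithm of the number of solutions. Every row uses exactly $D$ measurements.

| Measurements | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|
| Generic linear forms, complex solutions (Corollary 1) | 4 | 9 | 16 |
| Worst or typical entries, complex solutions (Theorems 2 and 3) | 3.5 | 8.5 | 15.5 |
| Worst entries, real solutions, lower bound (Theorem 4) | 3 | 8 | 15 |
| Cross pattern (2) | 0 | 0 | 0 |

The bound (11) is large already at moderate orders. Take $n=r=2$ and $d=102$, so that $D=404$. The choice $m=4$ gives at least $369600^{15}>10^{83}$ real completions. For $d=1002$ and $m=10$, a pattern of $4004$ entries has more than $10^{2168}$ real completions on an open set of tensors.

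## VII. Conclusions

We studied the number of completions of a finitely completable tensor train of fixed mode size and rank and growing order. Treating this number as a height in each sampled entry gave three results. (i) The maximum and average numbers of complex completions are $d^{\gamma d}e^{O(d)}$, where $\gamma=(n-1)(r^2-\frac12)$. (ii) Almost every pattern with exactly $D$ entries is finitely completable and attains the exponent $\gamma$. (iii) For $r\ge2$, the number of real completions can be superexponential.

We have not determined the exact exponent over the reals. Theorems 1 and 4 place it between $(n-1)(r^2-1)$ and $(n-1)(r^2-\frac12)$. The number of real completions of a typical pattern also remains open.
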